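\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Short Proof of the Generalized Concavity\\ of R\'enyi Entropy Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Guo, Yuan and Gao extended the Savar\'e--Toscani concavity theorem for the
R\'enyi entropy power $\exp(\mu H_p/n)$ along $\partial_tu=\Delta u^p$ in $\R^n$
to a set of parameters $(n,p,\mu)$ described by a table. We give a short
self-contained proof under their regularity conventions: smooth positive
solutions, differentiation under the integral sign, and no boundary terms at
infinity. Concavity is obtained for $p\ge1-1/n$ and $0\le\mu\le2+n(p-1)$, which
covers every point of the table with $\mu\ge0$. At its points with $\mu<0$ the
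entropy power is strictly convex, so their statement needs this sign
restriction. The derivative of the Fisher information comes from a conservation
law by one integration by parts, without Bochner's formula. The table itself is
recovered by completing one square.
\end{abstract}

\section{Introduction}

Let $p>0$, $p\ne1$, and $\mu\in\R$. A probability density $u$ on $\R^n$ has
\emph{R\'enyi entropy} and \emph{R\'enyi entropy power}
\begin{equation}\label{eq-def}
H_p(u)=\frac1{1-p}\log\int_{\R^n}u^p\,dx,\qquad
N_p(u)=\exp\Big(\frac\mu nH_p(u)\Big).
\end{equation}
Shannon's entropy power is the limit $p\to1$ with $\mu=2$. Costa~\cite{Costa}
proved that it is concave in time along the heat equation, and shorter proofs
were found by Dembo~\cite{Dembo} and Villani~\cite{Villani}.

Savar\'e and Toscani~\cite{ST} passed to the \emph{nonlinear heat equation}
\begin{equation}\label{eq-pde}
\partial_tu=\Delta u^p
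\end{equation}
and proved the \emph{concavity of R\'enyi entropy power (CREP)} when $\mu$ equals
\[
\nu:=2+n(p-1).
\]
Their argument requires $p\ge1-1/n$; see \cite{DT,GYG}. Most of its length goes
into a formula for the time derivative of a weighted Fisher information. The
simplest earlier derivation of that formula known to us is due to Dolbeault and
Toscani~\cite[Lemma~4]{DT}. It uses the evolution equation of the pressure,
three separate integrations by parts, and Bochner's identity.

Guo, Yuan and Gao~\cite{GYG} let $\mu$ vary. Using 28 integral constraints and
Gaussian elimination, they reduced the CREP to a condition $\Phi(n,p,\mu)$ on a
binary quadratic form (their Theorem~3.1). A long case analysis then turned
$\Phi$ into an explicit table (their Theorem~3.3).

In this paper we reprove both theorems, with the regularity conventions
of~\cite{GYG} and with one necessary correction: concavity under $\Phi$ holds
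for $\mu\ge0$, and the inequality is reversed for $\mu<0$. There are two
simplifications. First, we write the equation for $u^p$ in divergence form and
take its gradient. The formula for the Fisher information then follows from a
single integration by parts, with no pressure equation and no Bochner identity.
Second, we diagonalize the quadratic form, which reduces $\Phi$ to three
inequalities.

The conservation law behind the first step is known in fluid mechanics. It is
the momentum equation of the pressureless Navier--Stokes system with the
viscosities of Bresch and Desjardins~\cite{BD}, whose link with \eqref{eq-pde}
was shown by Haspot~\cite{Haspot}. We have not seen it applied to entropy
powers. The passage from the Fisher information formula to concavity is the one
in~\cite{ST}. None of these results is assumed below.

Section~2 contains the whole analytic argument. Section~3 determines $\Phi$,
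deduces the two theorems of~\cite{GYG}, and compares the proofs. Section~4
concludes.

\section{Proof Procedure}

\subsection{Notations}\label{sec-not}

Let $u$ be a smooth, strictly positive probability density solving
\eqref{eq-pde} on an open time interval. Integrals are over $\R^n$, a prime
denotes $d/dt$, and $\partial_a=\partial/\partial x_a$. Put
\[
f=u^p,\qquad V=\frac{\nabla f}{u},\qquad M_{ab}=\partial_aV_b,\qquad
w=\dv V=\tr M,
\]
\[
E=\int f,\qquad J=\int\frac{|\nabla f|^2}{u}=\int V\cdot\nabla f .
\]
The matrix $M$ is symmetric, since $V=\frac p{p-1}\nabla u^{p-1}$. We write
$|M|^2=\sum_{a,b}M_{ab}^2$.

We call $u$ a \emph{regular solution} if the integrals below converge, $E$ and
$J$ can be differentiated under the integral sign, and our integrations by parts
leave no terms at infinity. These conventions are also those of~\cite{GYG}. The
Appendix lists the boundary terms that we discard and locates each of them in
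that paper.

\subsection{The proof procedure}

The procedure has two steps. In step 1 we differentiate $E$ and $J$. The result
is the following lemma, whose formulas first appeared in~\cite{ST}. We prove it
in Section~\ref{sec-lemma}.

\begin{lemma}\label{lm-der}
Every regular solution satisfies
\[
J=-\int fw,\qquad E'=(1-p)J,\qquad J'=-2\int f\,\big(|M|^2+(p-1)w^2\big).
\]
\end{lemma}

In step 2 we estimate $J'$ by the Cauchy--Schwarz inequality.

\begin{theorem}\label{th-crep}
Let $p\ge1-1/n$ and let $u$ be a regular solution. Then $N_p''\le0$ if
$0\le\mu\le\nu$, and $N_p''>0$ if $\mu<0$.
\end{theorem}

\begin{proof}
We have $|M|^2\ge w^2/n$ and $J^2\le E\int fw^2$. Since $p-1+1/n\ge0$,
Lemma~\ref{lm-der} gives $J'\le-2(p-1+1/n)J^2/E$. It also gives $H_p'=J/E$,
which is positive because $u$ is not constant. Hence
\[
H_p''=\frac{J'}E+(p-1)(H_p')^2\le-\frac\nu n(H_p')^2 .
\]
In the formula
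\[
N_p''=\frac\mu n\,N_p\Big[H_p''+\frac\mu n(H_p')^2\Big]
\]
the bracket is therefore at most $(\mu-\nu)(H_p')^2/n$. As $\nu\ge1$, both
assertions follow.
\end{proof}

\subsection{The conservation law}

Equation \eqref{eq-pde} reads $\partial_tu=\dv(uV)=V\cdot\nabla u+uw$.
Multiplication by $pu^{p-1}$ gives
\begin{equation}\label{eq-f}
\partial_tf=V\cdot\nabla f+pfw=\dv(fV)+(p-1)fw .
\end{equation}
Apply $\partial_a$ to the last expression, keep the divergence outside, and use
$\partial_af=uV_a$:
\begin{equation}\label{eq-mom}
\partial_t\partial_af=\sum_b\partial_b\big(uV_aV_b+fS_{ab}\big),
\qquad S:=M+(p-1)w\,\mathrm{Id}.
\end{equation}

\subsection{Proof of Lemma \ref{lm-der}}\label{sec-lemma}

We have $J=\int V\cdot\nabla f=-\int fw$, so integrating \eqref{eq-f} gives
$E'=(1-p)J$. Next differentiate $J=\int|\nabla f|^2/u$, insert \eqref{eq-mom},
and integrate by parts once:
\begin{align*}
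J'&=\sum_{a,b}\int\Big[\,2V_a\,\partial_b\big(uV_aV_b+fS_{ab}\big)
      -V_a^2\,\partial_b(uV_b)\Big]\\
  &=-2\sum_{a,b}\int(\partial_bV_a)\Big[\big(uV_aV_b+fS_{ab}\big)-uV_aV_b\Big]
   =-2\int f\,\tr(MS).
\end{align*}
Since $M$ is symmetric, $\tr(MS)=|M|^2+(p-1)w^2$. \qed

\section{The generalized CREP}

We first recall the condition of \cite[Problem~III]{GYG}. For $c_1\in\R$ put
$k=(p-1)^2c_1/n$ and $q=4p^2-9p+4$. With like terms collected, the quadratic
form in \cite[(32)]{GYG} is $Q=A_1m_2^2+A_2m_2m_5+A_3m_5^2$, where
\begin{equation}\label{eq-A}
\begin{aligned}
A_1/2&=(n-1)k+n(p+1)-\mu,\\
A_2/2&=\big(2n(p-2)-(5p-4)\big)k+n(5p^2-5p-4)-(5p-4)\mu,\\
A_3/2&=\big(n(p-2)^2-q\big)k+n(4p^3-11p^2+5p+4)-q\mu .
\end{aligned}
\end{equation}
The condition $\Phi(n,p,\mu)$ says that $\mu\ge n(1-p)$ and that, for some
$c_1\le0$, we have $Q\ge0$ for all real $m_2,m_5$. The next statement is
Theorem~3.1 of~\cite{GYG}, with the sign of $\mu$ taken into account.

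\begin{theorem}\label{th-main}
Let $u$ be a regular solution and suppose that $\Phi(n,p,\mu)$ holds. If
$\mu\ge0$, then $N_p''\le0$. If $\mu<0$, then $N_p''>0$ at every time.
\end{theorem}

The proof is completed in Section~\ref{sec-phi}.

\subsection{Reduce to two squares}

Set $y=n(p-1)-\mu-k$ and $z=n(k+2)$. Then \eqref{eq-A} becomes
\[
A_1/2=z+y,\qquad A_2/2=2(p-2)z+(5p-4)y,\qquad A_3/2=(p-2)^2z+qy .
\]
In terms of $\xi=m_2+(p-2)m_5$, this says that
$Q/2=z\xi^2+y(\xi^2+3p\,\xi m_5+p\,m_5^2)$. Completing the square in $m_5$
gives
\begin{equation}\label{eq-sq}
\frac Q2=p\,(k_+-k)\Big(m_5+\frac32\xi\Big)^2+\frac D4\,(k-k_-)\,\xi^2,
\end{equation}
where
\[
D=4n+9p-4>0,\qquad k_+=n(p-1)-\mu,\qquad k_-=\frac{(9p-4)k_+-8n}{D}.
\]

\subsection{Compute $\Phi(n,p,\mu)$}\label{sec-phi}

\begin{lemma}\label{lm-phi}
The condition $\Phi(n,p,\mu)$ is equivalent to
\begin{equation}\label{eq-phi}
n(1-p)\le\mu\le2+n(p-1)\quad\text{and}\quad(9p-4)\big(n(p-1)-\mu\big)\le8n .
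\end{equation}
\end{lemma}

\begin{proof}
The two linear forms squared in \eqref{eq-sq} are independent, so $Q$ is
nonnegative exactly when $k_-\le k\le k_+$. Such a $k\le0$ exists exactly when
$k_-\le k_+$ and $k_-\le0$. Finally, $k_+-k_-=4n(\nu-\mu)/D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-main}]
By \eqref{eq-phi} we have $\mu\le\nu$ and $n(1-p)\le\nu$. The latter inequality
means $p\ge1-1/n$, so Theorem~\ref{th-crep} applies.
\end{proof}

It remains to identify \eqref{eq-phi} with Table~1 of~\cite{GYG}. With
$\lambda=n/(p-1)^2$, the basic quantities in that table are
\[
\theta_1=-2\lambda,\quad\theta_2=\frac{2\lambda np(9p-13)}{D},\quad
\theta_4=\lambda k_+,\quad\theta_5=\lambda k_-,\quad\theta_7=n(1-p),
\]
and the conditions $\phi_1$: $p\ge1-1/n$, \ $\phi_2$: $\mu=\nu$, \ $\phi_3$:
$p>1-1/n$. Its other constants are values of these at three particular $p$, as
substitution shows:
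\begin{itemize}
\item at $p=(9+\sqrt{17})/8$,
 $(\theta_3,\theta_6,\theta_{12})=(\theta_1,\theta_4,\theta_5)$;
\item at $p=(9-\sqrt{17})/8$,
 $(\theta_{10},\theta_{11},\theta_{13},\theta_{14},\theta_{16})
 =(\theta_1,\theta_2,\theta_4,\theta_5,\theta_7)$, and the condition $n<n_3$ is
 $\phi_3$;
\item at $p=4/9$, $(\theta_8,\theta_9,\theta_{15})=(\theta_7,\theta_1,\theta_4)$.
\end{itemize}
Its eight rows thus merge into the three rows of Table~\ref{tab}, and
Theorem~3.3 of~\cite{GYG} takes the following form. We prove it in
Section~\ref{sec-tab}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}\hline
range of $p$ & (a) & (b) & (c)\\ \hline
$p>\frac{13}9$
 & $\theta_4>\theta_1,\ \theta_5\le0$
 & none
 & $\phi_1,\ \phi_2$\\ \hline
$\frac49<p\le\frac{13}9$
 & $\phi_3,\ \theta_4>\theta_1,\ \theta_5\le\theta_2$
 & $\phi_3,\ \mu\ge\theta_7,\ \theta_4>\theta_2$
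 & $\phi_1,\ \phi_2$\\ \hline
$0<p\le\frac49$
 & $n=1,\ \mu\ge\theta_7,\ \theta_4>\theta_1$
 & $p<\frac49,\ n=1,\ \mu\ge\theta_7,\ \theta_5<\theta_1$
 & $n=1,\ |\mu-1|\le p$\\ \hline
\end{tabular}
\caption{The conditions of \cite{GYG}, for $p\ne1$. A comma means ``and''.}
\label{tab}
\end{table}

\begin{theorem}\label{th-tab}
The condition $\Phi(n,p,\mu)$ holds if and only if at least one of {\rm(a)},
{\rm(b)}, {\rm(c)} holds in the row of Table~\ref{tab} that contains $p$.
\end{theorem}

\subsection{Compare with existing results}

\emph{The range of parameters.}
Theorem~\ref{th-crep} does not need the last inequality in \eqref{eq-phi} or the
bound $\mu\ge n(1-p)$. For example, it covers $(n,p,\mu)=(2,3,2)$, where $\Phi$
fails. We do not claim this range as new. It also follows from the case
$\mu=\nu$ of~\cite{ST}, because raising a positive concave function to a power
in $[0,1]$ preserves concavity.

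\emph{The sign of $\mu$.}
In~\cite{GYG} the parameter $\mu$ is any real number, and $\Phi$ admits negative
values such as $(n,p,\mu)=(1,\frac65,-\frac1{10})$. At these points the
inequality $N_p''\le0$ asserted there fails for every regular solution, by
Theorem~\ref{th-main}. The slip is in \cite[(27)]{GYG}, which multiplies an
inequality by $\mu$.

\emph{The proofs.}
The proofs of Lemma~\ref{lm-der} in \cite[Appendix~B]{ST} and
\cite[Lemma~4]{DT} substitute the evolution equation of the pressure
$v=\frac p{p-1}u^{p-1}$ into $J'$. This produces third derivatives of $v$, which
are removed by repeated integration by parts and Bochner's identity. The same
route is followed in \cite[Section~2.2]{BDNS} and, on manifolds, in~\cite{LL}.
Bukal~\cite{Bukal} gives a variant of step 2 but quotes the lemma. In
\eqref{eq-mom} the highest derivatives stay inside a divergence and are never
expanded, so only the two terms $uV_aV_b$ have to cancel. On the algebraic side,
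the identity \eqref{eq-sq} replaces the elimination of $c_1$ by cases in
\cite[Section~3.5]{GYG}.

\subsection{Proof of Theorem \ref{th-tab}}\label{sec-tab}

Put $\beta=\mu-\theta_7$, $\delta=\nu-\mu$ and $\rho=\lambda(9p-4)/D$. By
Lemma~\ref{lm-phi}, $\Phi$ means $\beta\ge0$, $\delta\ge0$ and $\theta_5\le0$.
The definitions give
\[
\theta_4-\theta_1=\lambda\delta,\qquad\theta_5-\theta_1=\rho\delta,\qquad
\theta_2-\theta_5=\rho\beta,\qquad\beta+\delta=2\big(1+n(p-1)\big).
\]
In particular, $\phi_1$, $\phi_2$, $\phi_3$ mean $\beta+\delta\ge0$, $\delta=0$,
$\beta+\delta>0$, respectively.

\textbf{Row 1.} Here $\rho>0$ and $\theta_2>0$. Entry (a) says $\delta>0$ and
$\theta_5\le0$. Entry (c) says $\delta=0$, in which case $\theta_5=\theta_1<0$.
Their union is $\delta\ge0$, $\theta_5\le0$. This is $\Phi$, because
$\theta_5\le0<\theta_2$ forces $\beta>0$.

\textbf{Row 2.} Here $\rho>0$ and $\theta_2\le0$. Entry (a) says $\beta\ge0$,
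$\delta>0$, and entry (c) says $\beta\ge0$, $\delta=0$. Entry (b) implies (a),
since $\theta_2-\theta_1=\rho(\beta+\delta)>0$ under $\phi_3$. The union is
$\beta,\delta\ge0$. This is $\Phi$, because then $\theta_5\le\theta_2\le0$.

\textbf{Row 3.} Here $\rho\le0$, and $\beta,\delta\ge0$ forces $p\ge1-1/n$, hence
$n=1$. So entry (c) says exactly $\beta,\delta\ge0$, and each of (a), (b)
implies (c). This is $\Phi$, because then $\theta_5\le\theta_1<0$. \qed

\section{Conclusion}

For regular solutions with $p\ge1-1/n$ and $0\le\mu\le2+n(p-1)$, the CREP follows
from the conservation law \eqref{eq-mom} and the Cauchy--Schwarz inequality. The
condition $\Phi$ is the set of three inequalities \eqref{eq-phi}. Its part with
$\mu\ge0$ lies in the above range, and its part with $\mu<0$ gives strict
convexity. We make no assertion for $p<1-1/n$ or for solutions that are not
regular.

\section*{Appendix. Boundary terms in Lemma \ref{lm-der}}

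This appendix checks that the conventions of Section~\ref{sec-not} are contained
in those of~\cite{GYG}. Subscripts on $u$ denote spatial derivatives. Our proof
uses $\int\partial_bg=0$ only for $g=fV_b$, $uV_a^2V_b$ and $fV_aS_{ab}$. Since
$V_a=pu^{p-2}u_a$, these are linear combinations of
\[
u^{2p-2}u_b,\qquad u^{3p-5}u_a^2u_b,\qquad u^{3p-4}u_bu_{aa},\qquad
u^{3p-4}u_au_{ab}.
\]
The first is the boundary term discarded in \cite[Lemma~2.5]{GYG}. The
$x_b$-derivatives of the other three are $u^{3p-6}$ times the constraints
$R_{13,a,b}$, $R_{18,a,b}$, $R_{21,a,b}$ of~\cite{GYG}, whose integrals vanish by
the hypothesis called Property~2.3 there. That property is printed with total
order four but applied to boundary terms of total order three, as in
\cite[(16)]{GYG}. We read it as it is applied.

Finally, \cite{GYG} differentiates $E$ and $\int u^{p-1}\Delta u^p=\frac{1-p}pJ$
under the integral sign. The integrands on the two sides of this equality differ
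by $\dv(pu^{2p-2}\nabla u)$. The time derivative of this difference is
$u^{3p-6}$ times a linear combination of the same three constraints and
$R_{6,a,b}$, so it integrates to zero. Their convention therefore also allows
$J$ to be differentiated under the integral sign.

\end{document}
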